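\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}
\title{Tail Risk Equivalent Level Transition and Extreme $L_p$-quantile Estimation in All Max-Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tail Risk Equivalent Level Transition (TRELT) of Zhong and Hou (2024) matches the levels of two $L_p$-quantiles and is used to estimate extreme $L_p$-quantiles. Its theory requires a positive extreme value index $\gamma$. The empirical TRELT coefficient also requires $\gamma(p-1)<1/2$, and it is not asymptotically normal at extreme levels. In this paper, we estimate the coefficient and the $L_p$-quantile for all orders $1\le q<p$ and every real $\gamma$ with $\gamma(p-1)<1$. The estimators are asymptotically normal at intermediate and extreme levels alike, and do not use the sign of $\gamma$. For heavy tails, we also remove a restriction on the number of upper order statistics, which improves the guaranteed rate by a power of the sample size in standard models. For $\gamma>-1/2$, minimax lower bounds match the extrapolation rates, including the term due to the left tail.
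\end{abstract}

\section{Introduction}

A capital rule consists of a risk measure and a level at which it is evaluated. When the measure is replaced, the level must be recalibrated, usually in a region where there are few observations. Li and Wang (2023) formalized this problem for Value-at-Risk (VaR) and Expected Shortfall. Zhong and Hou (2024), hereafter ZH, did so for the $L_p$-quantiles of Chen (1996), a family which contains VaR and the expectile.

We first recall the definitions. For a loss $X$ with distribution $F$ and an order $r>1$, let
\[
M_r(u)=\E[(X-u)_+^{r-1}],\qquad D_r(u)=\E[|X-u|^{r-1}],\qquad G_r=M_r/D_r .
\]
The $L_r$-quantile $\theta_r(1-\varepsilon)$ is the root of $G_r(u)=\varepsilon$ (see Jones, 1994), and $\theta_1$ is the quantile function. For $1\le q<p$, the coefficient of TRELT (CTRELT) is the number $c=\Pi_{p,q}(\varepsilon)$ such that
\begin{equation}\label{eq:trelt}
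\theta_p(1-c\varepsilon)=\theta_q(1-\varepsilon).
\end{equation}

ZH work under second-order regular variation with index $\gamma>0$. Their Theorem 3.2 states the asymptotic normality of the empirical CTRELT at intermediate levels when $1-q<p-1/(2\gamma)<1$. At extreme levels, their Theorem 3.3 gives a ratio of estimator to target whose limit is not one. They then estimate an extreme $L_p$-quantile by
\begin{equation}\label{eq:zh}
\Big(\frac{\hat c\,k}{n\varepsilon_n}\Big)^{\hat\gamma}\,\tilde\theta_q(1-k/n),
\end{equation}
where $\hat\gamma$ is the Hill estimator, $\tilde\theta_q$ is the sample $L_q$-quantile and $\hat c$ estimates the CTRELT. Their Theorems 4.1 and 4.3 state a normal limit at rate $\sqrt k/\log\{k/(n\varepsilon_n)\}$. Besides the usual bias condition, these theorems need their Assumption 3.2, which for $\gamma<1$ forces
\begin{equation}\label{eq:cap}
\sqrt k=O\big(\theta_1(1-k/n)\big).
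\end{equation}

Other work also treats one type of tail at a time. For $0<\gamma<1/(p-1)$, extreme $L_p$-quantiles can be estimated through their asymptotic proportionality to quantiles; see Daouia, Girard and Stupfler (2019) and Mao, Stupfler and Yang (2023). Stupfler and Usseglio-Carleve (2023) developed bias-reduced composite estimators for heavy tails. Daouia, Padoan and Stupfler (2024) treated $p=2$ with $\gamma<0$, and their Theorem 2 contains a counterpart of \eqref{eq:cap}. Several of these papers allow serial dependence, which we do not. Population expansions beyond heavy tails are due to Mao, Ng and Hu (2015). We know of no limit theorem for extrapolated $L_p$-quantile estimators, $p>1$, when $\gamma=0$, or when $\gamma<0$ and $p\ne2$.

Restrictions such as \eqref{eq:cap} arise because the relation between two risk measures is replaced by its limit. We solve \eqref{eq:trelt} exactly, for a distribution with an empirical body and a generalized Pareto (GP) tail. This splicing is classical: see Coles and Tawn (1991), Peng (2001) for a mean with infinite variance, and Nolde and Ziegel (2017) for GP-based expectile forecasts. Our contribution is the limit theory. Firstly, it covers all $1\le q<p$ and all real $\gamma<1/(p-1)$; for larger indices than $1/(p-1)$ the $L_p$-quantile does not exist. Secondly, the estimated CTRELT is asymptotically normal around its true value at intermediate and extreme levels, even when $X_+^{p-1}$ has infinite variance. Thirdly, \eqref{eq:cap} is removed. Finally, we prove lower bounds for the extrapolation rates. No proof uses a result of ZH.

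Section \ref{sec2} defines TRELT in a general max-domain of attraction. Sections \ref{sec3} and \ref{sec4} treat the estimation of the CTRELT and of extreme $L_p$-quantiles. Section \ref{sec5} gives the lower bounds. Auxiliary results and proofs are in the appendices.

\section{Tail Risk Equivalent Level Transition for a Real Index}\label{sec2}

Let $V(x)=\theta_1(1-e^{-x})$, so that $X=V(E)$ in law with $E$ standard exponential. Let $u^*$ be the right endpoint of $F$, and put
\[
h_\gamma(y)=\int_0^ye^{\gamma v}dv,\quad \dot h_\gamma(y)=\int_0^yve^{\gamma v}dv,\quad
m_r=m_r(\gamma)=\int_0^\infty h_\gamma(y)^{r-1}e^{-y}dy,\quad \mu_r=\partial_\gamma\log m_r .
\]

\begin{assumption}[Max-domain of attraction]\label{ass:mda}
There are $\gamma\in\mathbb R$ and a positive function $a$ such that
\[
A(x):=\sup_{x'\ge x}\ \sup_{0\le y\le2}\Big|\frac{V(x'+y)-V(x')}{a(x')}-h_\gamma(y)\Big|\to0\qquad\text{as }x\to\infty .
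\]
\end{assumption}

Since $V$ is monotone, this is just the usual first-order condition (de Haan and Ferreira, 2006, Theorem 1.1.6).

\begin{assumption}\label{ass:mom}
$1\le q<p$, $\gamma(p-1)<1$, and $\E[X_-^{\alpha(p-1)}]<\infty$ for some $\alpha\in[1,2]$.
\end{assumption}

To a point $u=\theta_r(1-\varepsilon)$ we attach its \emph{position} $x$, equal to $-\log\{1-F(u)\}$ if $r>1$ and to $-\log\varepsilon$ if $r=1$. In both cases $V(x)\le u\le V(x+)$. Set $D_1=1$.

\begin{proposition}\label{pro:pop}
Suppose Assumptions \ref{ass:mda} and \ref{ass:mom} hold. For $r\in\{p,q\}$ and $u=\theta_r(1-\varepsilon)$, we have $x\to\infty$ and $\varepsilon\sim m_re^{-x}a(x)^{r-1}/D_r(u)$ as $\varepsilon\downarrow0$. For small $\varepsilon$, \eqref{eq:trelt} has a unique solution in $(0,1/\varepsilon)$. With $u=\theta_q(1-\varepsilon)$, it is
\[
\Pi_{p,q}(\varepsilon)=\frac{G_p(u)}{\varepsilon}\sim\frac{m_p}{m_q}\,a(x)^{p-q}\frac{D_q(u)}{D_p(u)}\ \longrightarrow\ \ell(\gamma):=\gamma_+^{p-q}\,\frac{m_p}{m_q}.
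\]
\end{proposition}

For $\gamma>0$, $\ell(\gamma)=B(p,\gamma^{-1}-p+1)/B(q,\gamma^{-1}-q+1)$ is the limit found by ZH. For $\gamma\le0$ the limit is zero, so it cannot be used for estimation.

\begin{example}[Exponential loss, 1]
If $X=E$, then $A\equiv0$ and $\Pi_{2,1}(\varepsilon)=\{\log(1/\varepsilon)-1+2\varepsilon\}^{-1}$.
\end{example}

\section{Estimation of the CTRELT}\label{sec3}

Let $X_i=V(E_i)$, $i\le n$, with independent standard exponential $E_i$. Throughout, $k\to\infty$, $k/n\to0$ and $\varepsilon_n\to0$. Write
\[
t=\log(n/k),\qquad T=E_{n-k,n},\qquad \delta=A(t-1).
\]

\subsection{The estimator}

Following Pickands (1975), let $(\hat\gamma,\hat a)$ solve
\[
\hat a\,h_{\hat\gamma}(j\log2)=X_{n-\lfloor k/2^j\rfloor,n}-X_{n-k,n},\qquad j=1,2 .
\]

\begin{lemma}\label{lem:fit}
Under Assumption \ref{ass:mda},
\begin{equation}\label{eq:fit}
\big(\hat\gamma-\gamma,\ \log\{\hat a/a(T)\}\big)=k^{-1/2}Z_n+o_P(k^{-1/2})+O_P(\delta),
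\end{equation}
where $Z_n$ is independent of $(E_{1,n},\dots,E_{n-k,n})$ and $Z_n\xrightarrow{d}\mathcal N(0,\Sigma)$. The matrix $\Sigma=\Sigma(\gamma)$ is nonsingular and continuous in $\gamma$.
\end{lemma}

Any other pair with these properties may be used. Define the distribution
\begin{equation}\label{eq:splice}
\hat F=\hat P+\frac kn\,\mathrm{Law}\big(\hat b+\hat a\,h_{\hat\gamma}(E)\big),
\end{equation}
where $\hat b=X_{n-k,n}$ and $\hat P$ puts mass $1/n$ at each of $X_{1,n},\dots,X_{n-k,n}$. A hat on $V$, $M_r$, $D_r$, $G_r$ or $\theta_r$ denotes the same functional of $\hat F$. The estimator of the CTRELT is
\[
\widehat\Pi_{p,q}(\varepsilon)=\hat G_p\big(\hat\theta_q(1-\varepsilon)\big)/\varepsilon .
\]
It is well defined with probability tending to one. Like its target, it is location-scale invariant.

\subsection{Asymptotic normality at intermediate and extreme levels}

Let $u$ be $\theta_q(1-\varepsilon_n)$ when the CTRELT is estimated, and $\theta_p(1-\varepsilon_n)$ when the $L_p$-quantile is estimated. Let $x$ be its position, and put
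\[
L=x-t,\qquad n_x=ne^{-x},\qquad \eta_n=n^{1/\alpha-1}(1+|u|)^{1-p}.
\]
Thus $L\to\infty$ means extrapolation far beyond the threshold, and $L\to-\infty$ means that $u$ lies far below it. The sequence $\eta_n$ measures the effect of the left tail.

\begin{assumption}\label{ass:k}
(a) $\sqrt k\,\delta\to0$. (b) $L_+=o(\sqrt k)$. (c) Either $\liminf L>0$, or the von Mises condition holds: $V$ is locally absolutely continuous near infinity and $V'(y)/a(y)\to1$.
\end{assumption}

Every $F$ in a max-domain of attraction admits sequences $k$ satisfying (a). By Proposition \ref{pro:pop}, $L\le\log\{k/(n\varepsilon_n)\}+O(1)$, with equality if $\gamma>0$. Hence (b) follows from the extrapolation condition of ZH. For $\gamma>0$, (c) holds at every extreme level.

One formula gives the normalization in all cases. Let $W$ be a Brownian motion and $(Z_1,Z_2)\sim\mathcal N(0,\Sigma)$ be independent of it. With $y'=(y-t)_+$, put
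\begin{align}
V_t(y)&=V(y\wedge t)+a(t)h_\gamma(y'),\notag\\
\zeta(y)&=W\Big(\frac{e^{y\wedge t}-1}{n}\Big)+k^{-1/2}e^{-\gamma y'}\big\{Z_1\dot h_\gamma(y')+Z_2h_\gamma(y')\big\}.\label{eq:zeta}
\end{align}
For $r>1$, let $K_r$ be the probability measure proportional to $e^{-y}\,d\{V_t(y)-V_t(x)\}_+^{r-1}$. Let $K_1$ be the unit mass at $x$. Define
\[
\xi_r=\int\zeta\,dK_r,\qquad \kappa_r=1+(r-1)(\omega-\gamma),\qquad
\omega=\begin{cases}\gamma,&\gamma>0,\\ a(x)/u,&\gamma=0,\ u^*=\infty,\\ 0,&u^*<\infty.\end{cases}
\]
Then $\kappa_r\to\kappa_r^*=1+(r-1)\max(-\gamma,0)$. The normalizing sequences are the standard deviations
\[
v_n=\sd\big(\xi_p-(\kappa_p/\kappa_q)\xi_q\big),\qquad v_n'=\sd(\xi_p)/\kappa_p .
\]
To describe their order below the threshold, let $H=(t-x)_+$ and
\[
\psi(v)=1+\Big\{\frac{V(x+(v_+\wedge H))-V(x)}{a(x)}\Big\}^{p-1},\qquad
I=\int_0^\infty\psi(v)^2e^{-v}dv,\qquad w=\sqrt{I/n_x}.
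\]

\begin{theorem}\label{th:pi}
Suppose Assumptions \ref{ass:mda}, \ref{ass:mom} and \ref{ass:k} hold with $u=\theta_q(1-\varepsilon_n)$. If $\alpha<2$, suppose also that $\eta_n=O(v_n)$. Then $v_n\to0$ and
\[
\frac1{v_n}\Big(\frac{\widehat\Pi_{p,q}(\varepsilon_n)}{\Pi_{p,q}(\varepsilon_n)}-1\Big)\xrightarrow{d}\mathcal N(0,1).
\]
Moreover:
\begin{enumerate}
\item[(i)] If $L\to\infty$, then
\[
v_n\sim\sqrt{\frac{\Sigma_{11}}k}\times\begin{cases}\ell'(\gamma)/\ell(\gamma),&\gamma>0,\\ (p-q)L(1-\omega L/2),&\gamma=0,\\ (p-q)L/\kappa_q^*,&\gamma<0.\end{cases}
\]
Here $\ell'(\gamma)>0$ in the first case, and $0\le\omega L\le1+o(1)$ in the second.
\item[(ii)] If $L$ is bounded above, then $v_n\asymp w=O(k^{-1/2})$.
\item[(iii)] If $L\to-\infty$ and $\gamma(p-1)<1/2$, then
\[
n_xv_n^2\to\int_0^\infty\Big\{\frac{h_\gamma(y)^{p-1}}{m_p}-\frac{\kappa_p^*}{\kappa_q^*}\frac{h_\gamma(y)^{q-1}}{m_q}\Big\}^2e^{-y}dy .
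\]
\end{enumerate}
\end{theorem}

For heavy tails, extrapolating the CTRELT therefore costs nothing in rate. For light and short tails it costs a factor $L$.

\begin{example}[Exponential loss, 2]
Take $p=2$, $q=1$, $\varepsilon_n=1/n$ and $k\sim n^c$ with $0<c<1$. Then $\omega L\to c$, so $v_n\sim\sqrt{\Sigma_{11}}\,c(1-c/2)\,n^{-c/2}\log n$.
\end{example}

\begin{example}[Expectile and VaR]
For $p=2$, $q=1$ and $0<\gamma<1/2$, the limit in (iii) is $1/(1-2\gamma)$. This is the squared coefficient of variation of a Pareto excess, as one expects for a relative mean excess. It disagrees with the variance $\mathcal V_2$ printed in Theorem 3.2 of ZH for the empirical estimator, which has a double pole at $\gamma=1/2$.
\end{example}

When $L\ge0$, the variables $\xi_r$ are explicit. Define linear forms in $(B,\Lambda,\Gamma)$ by
\begin{equation}\label{eq:forms}
\begin{gathered}
Q=e^{-\gamma L}\{B+\Lambda h_\gamma(L)+\Gamma\dot h_\gamma(L)\},\qquad S=\Lambda+\Gamma L,\qquad R=S-\omega Q,\\
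\chi_r=\kappa_rQ+(r-1)R+\mu_r\Gamma .
\end{gathered}
\end{equation}
We show in Appendix \ref{app:B} that $\xi_r$ is $\chi_r$ evaluated at $(\zeta(t),\ \gamma\zeta(t)+Z_2/\sqrt k,\ Z_1/\sqrt k)$. Note that
\begin{equation}\label{eq:cancel}
\chi_p-\frac{\kappa_p}{\kappa_q}\chi_q=\frac{p-q}{\kappa_q}R+\Big(\mu_p-\frac{\kappa_p}{\kappa_q}\mu_q\Big)\Gamma .
\end{equation}
The form $Q$ is the familiar error of an extreme quantile estimator (de Haan and Ferreira, 2006, Section 4.3). Its leading contribution cancels in \eqref{eq:cancel}.

\section{Estimation of Extreme $L_p$-quantiles via TRELT}\label{sec4}

We estimate $\theta_p(1-\varepsilon_n)$ by $\hat\theta_p(1-\varepsilon_n)$. Above the threshold this is the extrapolation
\begin{equation}\label{eq:extra}
\hat\theta_p(1-\varepsilon_n)=X_{n-k,n}+\hat a\,h_{\hat\gamma}\Big(\log\frac{\hat\pi k}{n\varepsilon_n}\Big),
\end{equation}
where $\hat\pi$ is the dual CTRELT of $\hat F$, defined by $\hat\theta_p(1-\varepsilon_n)=\hat\theta_1(1-\varepsilon_n/\hat\pi)$.

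\begin{theorem}\label{th:theta}
Suppose Assumptions \ref{ass:mda}, \ref{ass:mom} and \ref{ass:k} hold with $u=\theta_p(1-\varepsilon_n)$. If $\alpha<2$, suppose also that $\eta_n=O(v_n')$. Then
\[
\frac{\hat\theta_p(1-\varepsilon_n)-\theta_p(1-\varepsilon_n)}{a(x)\,v_n'}\xrightarrow{d}\mathcal N(0,1).
\]
If $L\to\infty$, then
\[
\sqrt k\,v_n'\sim\begin{cases}\sqrt{\Sigma_{11}}\,L/\gamma,&\gamma>0,\\ \sqrt{\Sigma_{11}}\,L^2/2,&\gamma=0,\\ \sd(Z_1-\gamma Z_2)\,e^{-\gamma L}/\gamma^2,&\gamma<0.\end{cases}
\]
If $L$ is bounded above, then $v_n'\asymp w$. If $L\to-\infty$ and $\gamma(p-1)<1/2$, then $n_x(v_n')^2\to m_{2p-1}/(\kappa_p^*m_p)^2$.
\end{theorem}

For $p=2$ and $\gamma<0$, the last constant is $2/\{(1-\gamma)(1-2\gamma)\}$. This agrees with Theorem 1 of Daouia, Padoan and Stupfler (2024) for the sample expectile.

Confidence intervals beyond the threshold need no knowledge of the type of tail. Let $\hat u$ be the estimate of $u$, define $\hat L$ by $\hat u=\hat V(t+\hat L)$, and put
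\[
\hat\sigma=\hat ae^{\hat\gamma\hat L},\qquad \hat\omega=\hat\sigma/(\hat u-X_{\lceil n/2\rceil,n}).
\]

\begin{corollary}\label{cor:ci}
If $\liminf L>0$, the normal limits in Theorems \ref{th:pi} and \ref{th:theta} remain valid when $a(x)$ is replaced by $\hat\sigma$ and $v_n,v_n'$ are computed from \eqref{eq:forms} with $\hat\gamma,\hat L,\hat\omega,\Sigma(\hat\gamma)$.
\end{corollary}

For a direct comparison with ZH, use instead the Hill estimator $\hat\gamma$ and $\hat a=\hat\gamma X_{n-k,n}$ in \eqref{eq:splice}. Then \eqref{eq:extra} has the form \eqref{eq:zh} with $q=1$ and $\hat c=\hat\pi$. Call this estimator $\hat\theta_p^{H}$, and let $U(z)=V(\log z)$.

\begin{theorem}\label{th:hill}
Suppose that, for some $\gamma>0$, $\rho<0$ and a function $A_0\to0$ of constant sign,
\[
\lim_{z\to\infty}\frac{U(zy)/U(z)-y^\gamma}{A_0(z)}=y^\gamma\frac{y^\rho-1}{\rho},\qquad y>0,
\]
and that Assumption \ref{ass:mom} holds. Let $d_n=k/(n\varepsilon_n)\to\infty$, $\log d_n=o(\sqrt k)$ and $\sqrt kA_0(n/k)\to\lambda\in\mathbb R$. If $\alpha<2$, suppose also that $\eta_n=O(\log d_n/\sqrt k)$. Then
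\[
\frac{\sqrt k}{\log d_n}\Big(\frac{\hat\theta_p^{H}(1-\varepsilon_n)}{\theta_p(1-\varepsilon_n)}-1\Big)\xrightarrow{d}\mathcal N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).
\]
\end{theorem}

This is the limit in Theorems 4.1 and 4.3 of ZH, obtained for $\rho<0$ without \eqref{eq:cap}. For $p\ge2$, the condition on $\eta_n$ is weaker than \eqref{eq:cap} even when $\alpha=1$. For $p<2$ it need not follow from \eqref{eq:cap}, but Section \ref{sec5} shows that the term $\eta_n$ is unavoidable in the minimax sense.

\begin{example}[Fr\'echet loss]
Let $F(z)=\exp(-z^{-1/\gamma})$ with $\gamma<\min\{1,1/(p-1)\}$, and let $\varepsilon_n=1/n$. Condition \eqref{eq:cap} gives $k=O(n^{2\gamma/(1+2\gamma)})$, so the best relative error guaranteed by ZH has order $n^{-\gamma/(1+2\gamma)}\log n$. Here $A_0(z)\asymp1/z$, and Theorem \ref{th:hill} with $k\sim n^{2/3}$ gives $n^{-1/3}\log n$. For $\gamma=1/5$ the exponent improves from $1/7$ to $1/3$.
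\end{example}

\section{Lower Bounds for the Extrapolation Rates}\label{sec5}

Fix $p,q,\alpha$ and $\beta>0$, and take $k=\lfloor n^{2\beta/(2\beta+1)}\rfloor$. Let $\mathcal F$ be the class of distributions satisfying Assumptions \ref{ass:mda} and \ref{ass:mom}, for some index and some $a$, with $A(y)\le e^{-\beta y}$ for $y\ge1$ and $\E[X_-^{\alpha(p-1)}]\le1$.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Let $F\in\mathcal F$, $L\to\infty$ and $L=o(\sqrt k)$. Then, at level $\varepsilon_n$,
\[
\widehat\Pi_{p,q}/\Pi_{p,q}-1=O_P(v_n+\eta_n),\qquad (\hat\theta_p-\theta_p)/a(x)=O_P(v_n'+\eta_n).
\]
\item[(b)] Let $F_0$ be the GP distribution with $V=h_\gamma$ and $a=V'$, where $-1/2<\gamma<1/(p-1)$. Compute $x,L,v_n,v_n',\eta_n$ under $F_0$, and suppose that $L\to\infty$, $L=o(\sqrt k)$ and $\eta_n\to0$. Then there is $c>0$ such that, with infima over all estimators,
\begin{align*}
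\liminf_{n}\ \inf_{\tilde\Pi}\ \sup_{F\in\mathcal F}\ \mathbb P_F\big\{|\tilde\Pi/\Pi_{p,q}(\varepsilon_n;F)-1|\ge c(v_n+\eta_n)\big\}&\ge\tfrac14,\\
\liminf_{n}\ \inf_{\tilde\theta}\ \sup_{F\in\mathcal F}\ \mathbb P_F\big\{|\tilde\theta-\theta_p(1-\varepsilon_n;F)|\ge c\,a(x)(v_n'+\eta_n)\big\}&\ge\tfrac14 .
\end{align*}
\end{enumerate}
\end{theorem}

Part (a) is pointwise in $F$. Part (b) says that no estimator improves on these rates uniformly near a GP distribution. Its proof uses the two-point method, applied to tail indices by Hall and Welsh (1984).

\section{Conclusion}

Solving the level transition exactly for a spliced distribution gives asymptotically normal estimators of the CTRELT and of extreme $L_p$-quantiles for heavy, light and short tails. The only restriction linking the orders to the index is $\gamma(p-1)<1$. We have not studied finite-sample performance, the data-driven choice of $k$, serial dependence, or lower bounds for $\gamma\le-1/2$.

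\appendix

\section{Auxiliary results}

Below, $r\in\{p,q\}$ and $s=r-1$. The symbol $\rem$ denotes any term $o_P(k^{-1/2})+O_P(\delta)$, and $o_P(Y)$ means $|Y|o_P(1)$. Inequalities between random quantities hold with probability tending to one.

If $u^*<\infty$, a translation of $X$ does not affect our claims, so we assume $u^*>1$. By Lemma 1.2.9 of de Haan and Ferreira (2006), $u^*=\infty$ if $\gamma>0$, $u^*<\infty$ if $\gamma<0$, and
\begin{equation}\label{eq:aV}
a(y)/V(y)\to\gamma_+ .
\end{equation}
Let $\zeta^0(y)=e^yn^{-1}\sum_i\one_{\{E_i>y\}}-1$. This process has the covariance of $W((e^y-1)/n)$. We use the standard Bahadur representation of intermediate order statistics: if $y\to\infty$ and $ne^{-y}\to\infty$, then
\begin{equation}\label{eq:bah}
E_{\lceil n-ne^{-y}\rceil,n}-y=\zeta^0(y)+o_P\big((ne^{-y})^{-1/2}\big).
\end{equation}
Finally, if $s>0$ and $\varphi(z)$ is $z_+^s$, $z_-^s$ or $|z|^s$, then by homogeneity
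\begin{equation}\label{eq:pow}
|\varphi(z+b)-\varphi(z)|\le C\big(|z|^{s-1}|b|+\one_{\{s>1\}}|b|^s\big),\qquad z\ne0 .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\gamma(p-1)<1$. There are $\delta_0,C>0$, depending only on $\gamma,p,q$, with the following property. Let $V$ be any quantile function, and suppose that $A(t)\le\delta\le\delta_0$ for some $a$ and $t$. Let $L=x-t\ge0$ and $V(x)\le u\le V(x+)$. Then, for $y\ge-L$,
\begin{align}
\big|\log\{a(x+y)/a(x)\}-\gamma y\big|&\le C\delta(1+|y|),\label{eq:a}\\
\Big|\frac{V(x+y)-u}{a(x)}-h_\gamma(y)\Big|&\le C\delta\Big(1+\Big|\int_0^y|v|e^{\gamma v+C\delta|v|}dv\Big|\Big).\label{eq:V}
\end{align}
If also $\delta L\le1$ and $s>0$, then
\begin{align}
M_r(u)&=e^{-x}a(x)^sm_r\{1+O(\delta)\},\label{eq:M}\\
D_r^+(u):=\int_t^\infty|V(y)-u|^se^{-y}dy&=e^{-x}a(x)^sJ_r(L)\{1+O(\delta l_1)\}.\label{eq:D}
\end{align}
Here $l_1=1$ if $\gamma>0$, $l_1=1+L$ if $\gamma\le0$, and $J_r(L)=\int_{-L}^\infty|h_\gamma(y)|^se^{-y}dy$. The function $\log J_r$ is Lipschitz on $[0,\infty)$.
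\end{lemma}

\begin{proof}
For $z\ge t$ and $0\le y\le1$, the increment $V(z+y+1)-V(z+y)$ equals both $a(z+y)\{h_\gamma(1)+O(\delta)\}$ and $a(z)\{e^{\gamma y}h_\gamma(1)+O(\delta)\}$. Taking logarithms and iterating gives \eqref{eq:a}.

Cut the interval between $0$ and $y$ into pieces $[v,v']$ of length one, with at most one shorter piece. By \eqref{eq:a},
\[
\frac{V(x+v')-V(x+v)}{a(x)}=h_\gamma(v')-h_\gamma(v)+O\big(\delta(1+|v|)e^{\gamma v+C\delta|v|}\big).
\]
Summing, and using $0\le u-V(x)\le\delta a(x)$, gives \eqref{eq:V}.

Choose $\iota>0$ with $(p-1)\gamma_++p\iota<1$. For small $\delta_0$, the bound in \eqref{eq:V} is at most $C\delta e^{(\gamma_++\iota)y}$ for $y\ge0$. If $\delta L\le1$, it is at most $C\delta l_1(1+|h_\gamma(y)|)$ for $-L\le y\le0$. Apply \eqref{eq:pow} with $z=h_\gamma(y)$ and integrate against $e^{-y}$. The singularity at $0$ is integrable, and $1+|h_\gamma(y)|\le C|h_\gamma(y)|$ for $|y|\ge1$. This proves \eqref{eq:M} and \eqref{eq:D}.

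Finally, $J_r'(L)=|h_\gamma(-L)|^se^L\le CJ_r(L)$. For $L\le2$ this follows from $J_r\ge m_r$, and for $L>2$ from the integral over $[-L,-L+1]$.
\end{proof}

In particular, $\E|X|^{p-1}<\infty$ under Assumptions \ref{ass:mda} and \ref{ass:mom}. By dominated convergence, $D_r(v)/v^s$ has a finite positive limit as $v\uparrow u^*$, equal to one if $u^*=\infty$, while $M_r(v)/v^s\to0$.

\begin{lemma}\label{lem:body}
\begin{enumerate}
\item[(a)] For a monotone function $g$ integrable on $(0,t)$,
\[
\frac1n\sum_{i\le n-k}g(E_{i,n})-\int_0^tg(y)e^{-y}dy
=\frac1n\sum_{i\le n}\{g(E_i\wedge t)-\E g(E\wedge t)\}+O_P\Big(\frac{\sqrt k}n\Big)|g(T)-g(t)| .
\]
\item[(b)] Under Assumption \ref{ass:mom}, if $u\ge1$ and $0\le g_n(E)\le C\{1+(V(E)_-/u)^{p-1}\}$, then
\[
n^{-1}\sum_i\{g_n(E_i)-\E g_n(E)\}=O_P(n^{-1/2})+o_P(\eta_n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\hat k=\#\{i:E_i>t\}$. The difference $\sum_{i\le n-k}g(E_{i,n})+kg(t)-\sum_{i\le n}g(E_i\wedge t)$ consists of $|\hat k-k|=O_P(\sqrt k)$ terms $\pm\{g(E_i)-g(t)\}$, each with $E_i$ between $t$ and $T$.

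(b) For $\alpha=2$, use Chebyshev's inequality. For $\alpha<2$, write $g_n=(g_n\wedge C)+u^{1-p}f_n$, where $0\le f_n\le CX_-^{p-1}$. The first part contributes $O_P(n^{-1/2})$. For fixed $K$, the centered mean of $f_n\one_{\{X_-\le K\}}$ is $O_P(n^{-1/2})=o_P(n^{1/\alpha-1})$. The inequality $\E|\sum Y_i|^\alpha\le2\sum\E|Y_i|^\alpha$ for independent centered variables (von Bahr and Esseen, 1965) bounds the $L^\alpha$ norm of the remaining centered mean by $Cn^{1/\alpha-1}\|X_-^{p-1}\one_{\{X_->K\}}\|_\alpha$. Let $K\to\infty$.
\end{proof}

The next result is used both for the estimators and for the alternatives in the lower bounds. Put $D_r^-=D_r-D_r^+$ and $l_2=e^{-\gamma L}\dot h_\gamma(L)$. If $\liminf L>0$ then $l_1=O(l_2)$, and if $L\to\infty$ then $l_1=o(l_2)$.

\begin{proposition}\label{pro:pert}
Suppose Assumptions \ref{ass:mda} and \ref{ass:mom} hold, $\liminf L>0$, $L=o(\sqrt k)$ and $\sqrt k\delta=O(1)$. Let $\hat F$ be any distribution, random or not, of the form \eqref{eq:splice}, where $\hat P$ is carried by $(-\infty,\hat b]$ and $\int|z|^{p-1}\hat P(dz)=O_P(1)$. Suppose that
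\[
(B,\Lambda,\Gamma):=\Big(\frac{\hat b-V(t)}{a(t)},\ \log\frac{\hat a}{a(t)},\ \hat\gamma-\gamma\Big)=O_P(k^{-1/2}),\qquad
e_r:=\log\frac{\int(u-z)_+^{s}\hat P(dz)}{D_r^-(u)}=o_P(1),
\]
with the convention $e_1=0$. Then, for $u=\theta_p(1-\varepsilon_n)$ and $u=\theta_q(1-\varepsilon_n)$ respectively,
\begin{align}
\frac{\hat\theta_p-\theta_p}{a(x)}&=\frac{\chi_p-e_p}{\kappa_p}+l_2\,\rem+o_P(e_p),\label{eq:lin1}\\
\log\frac{\widehat\Pi_{p,q}}{\Pi_{p,q}}&=\chi_p-e_p-\frac{\kappa_p}{\kappa_q}(\chi_q-e_q)+l_1\,\rem+o_P(|e_p|+|e_q|).\label{eq:lin2}
\end{align}
If $u=\theta_r(1-\varepsilon_n)$, then $\hat\theta_r(1-\varepsilon_n)=\hat V(x+\Delta)$ with $\Delta=O_P(l_1/\sqrt k+|e_r|)$.
\end{proposition}

\begin{proof}
Let $\Delta=o_P(1)$ be arbitrary for the moment. Put $\hat u=\hat V(x+\Delta)$, $\hat\sigma=\hat ae^{\hat\gamma(L+\Delta)}$ and $d=u-V(t)\le u$. Note that $\Gamma L=o_P(1)$ and $\delta L\to0$.

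\emph{Step 1: the point $\hat u$.} Since $\liminf L>0$, we have $1+e^{\gamma L}\le Ch_\gamma(L)\le C'\dot h_\gamma(L)\le C'Lh_\gamma(L)$. Lemma \ref{lem:chain}, based at $t$, gives $a(x)\sim a(t)e^{\gamma L}$ and $d/a(t)=h_\gamma(L)+O(\delta\dot h_\gamma(L))$. Hence
\begin{equation}\label{eq:d}
d\sim a(t)h_\gamma(L),\qquad a(x)=O(d),\qquad a(x)l_2=O(Ld).
\end{equation}
Expanding $\hat u=V(t)+a(t)\{B+e^\Lambda h_{\gamma+\Gamma}(L+\Delta)\}$, we obtain
\begin{equation}\label{eq:u}
\frac{\hat u-u}{a(x)}=Q+\Delta+l_2\,\rem+o_P(\Delta),\qquad \frac{\hat u-u}{d}=O_P\Big(\frac L{\sqrt k}+|\Delta|\Big).
\end{equation}
In particular, $\hat u/u\to1$ in probability.

\emph{Step 2: the relative scale.} We claim that $R=O_P(l_1/\sqrt k)$ and
\begin{equation}\label{eq:Y}
Y:=\log\frac{\hat\sigma/\hat u}{a(x)/u}=R+(\gamma-\omega)\Delta+l_1\,\rem+o_P(\Delta).
\end{equation}
Let $\gamma\le0$. By \eqref{eq:a}, $\log\{\hat\sigma/a(x)\}=S+\gamma\Delta+O(\delta L)+o_P(\Delta)$. By \eqref{eq:aV}, \eqref{eq:d} and \eqref{eq:u},
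\[
\log(\hat u/u)=\{a(x)/u\}Q+L\,\rem+o_P(\Delta),\qquad \{a(x)/u\}Q=O_P\big((d/u)L/\sqrt k\big).
\]
Since $d/u\to0$ when $u^*<\infty$, the claim follows.

Let $\gamma>0$, and put $f(b,g,l)=1/g+(b-1/g)e^{-gl}$ and $b_t=V(t)/a(t)\to1/\gamma$. Then $\hat u/\hat\sigma=f(\hat b/\hat a,\hat\gamma,L+\Delta)$. Also $u/a(x)=f(b_t,\gamma,L)+O(\delta)$, by \eqref{eq:a} and \eqref{eq:V} at $y=-L$. On the segment between the two arguments, $f$ and its three partial derivatives equal, up to $o_P(1)$,
\[
1/\gamma,\qquad e^{-\gamma L},\qquad -(1-e^{-\gamma L})/\gamma^2,\qquad 0 .
\]
Moreover $\hat b/\hat a-b_t=B-\Lambda/\gamma+o_P(k^{-1/2})$. The mean value theorem gives \eqref{eq:Y}, because direct calculation in \eqref{eq:forms} shows that
\begin{equation}\label{eq:R}
R=e^{-\gamma L}(\Lambda-\gamma B)+(1-e^{-\gamma L})\Gamma/\gamma\qquad(\gamma>0).
\end{equation}

\emph{Step 3: the denominator.} Let $s>0$. We claim that
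\begin{equation}\label{eq:den}
\log\frac{\hat D_r(\hat u)/\hat u^s}{D_r(u)/u^s}=e_r+l_1\,\rem+o_P(|\Delta|+|e_r|).
\end{equation}
First consider the body $\hat D_r^-(\hat u)=\int(\hat u-z)^s\hat P(dz)$. For $z\le\hat b$,
\[
\Big|\frac{1-z/\hat u}{1-z/u}-1\Big|=\frac{|\hat u-u|}d\,\frac u{\hat u}\,j(z),\qquad
j(z):=\frac{d\,|z|}{u(u-z)}\le2\min\Big(1,\frac{|z|}u\Big),
\]
because $(u-\hat b)/d\to1$. Also $\hat D_r^-(u)/u^s$ is bounded away from zero, since $D_r^+(u)\le e^{-t}u^s+M_r(u)=o(u^s)$. Therefore
\[
\log\frac{\hat D_r^-(\hat u)/\hat u^s}{\hat D_r^-(u)/u^s}=O_P\Big(\frac L{\sqrt k}+|\Delta|\Big)\int(1-z/u)^sj(z)\,\hat P(dz).
\]
Put $s'=s\wedge1$. If $u^*=\infty$, the integrand is at most $C\{(|z|/u)^{s'}+(|z|/u)^s\}$, so the integral is $O_P(u^{-s'})$. For $\gamma>0$ this is $o_P(1/L)$, since $\log u\sim\gamma x\ge\gamma L$. If $u^*<\infty$, use $j\le2\{d/(u-z)\}^{s'}$ for $z\ge0$ and $j\le d/u$ for $z<0$. The integral is then $O_P(d^{s'})=o_P(1)$. In all cases, the logarithmic ratio in \eqref{eq:den} computed for the bodies alone is $e_r+l_1\rem+o_P(\Delta)$.

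Now consider the tails. The function $\hat V$, with scale $\hat ae^{\hat\gamma(\cdot-t)}$, satisfies the hypothesis of Lemma \ref{lem:chain} with index $\gamma$ and $C|\Gamma|$ in place of $\delta$. Apply \eqref{eq:D} to $V$ and to $\hat V$. By \eqref{eq:Y} and the Lipschitz property of $\log J_r$, the logarithmic ratio for the tails is $O_P(l_1/\sqrt k+|\Delta|)$. Their weight $D_r^+(u)/D_r(u)$ tends to zero. This proves \eqref{eq:den}.

\emph{Step 4: inversion.} We have exactly $\hat M_r(\hat u)=e^{-x-\Delta}\hat\sigma^sm_r(\hat\gamma)$. Together with \eqref{eq:M}, \eqref{eq:Y} and \eqref{eq:den}, this gives
\begin{equation}\label{eq:G}
\log\frac{\hat G_r(\hat u)}{G_r(u)}=-\kappa_r\Delta+sR+\mu_r\Gamma-e_r+l_1\,\rem+o_P(|\Delta|+|e_r|).
\end{equation}
Let $u=\theta_r(1-\varepsilon_n)$ with $r>1$. Choose constants $\Delta_n\downarrow0$ with $l_1/\sqrt k+|e_r|=o_P(\Delta_n)$. Then \eqref{eq:G} has opposite signs at $\Delta=\pm\Delta_n$. By continuity, $\hat\theta_r(1-\varepsilon_n)=\hat V(x+\Delta)$ for some $\Delta=o_P(1)$. For this $\Delta$ the left side of \eqref{eq:G} vanishes, so
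\[
\kappa_r\Delta=sR+\mu_r\Gamma-e_r+l_1\,\rem+o_P(e_r).
\]
For $r=1$ the same holds with $\Delta=0$. Taking $r=p$ and substituting in \eqref{eq:u} gives \eqref{eq:lin1}. Taking $r=q$ and substituting in \eqref{eq:G} for the order $p$ gives \eqref{eq:lin2}.
\end{proof}

\section{Proofs of the main results}\label{app:B}

\begin{proof}[Proof of Proposition \ref{pro:pop}]
For $r>1$, $G_r$ is continuous and decreases strictly from $1$ to $0$ between the endpoints of $F$. There is no atom at $u^*$, because $V(y+1)>V(y)$ for large $y$. Hence $u\uparrow u^*$ and $x\to\infty$, and \eqref{eq:trelt} is equivalent to $c\varepsilon=G_p(\theta_q(1-\varepsilon))$. The equivalences follow from \eqref{eq:M} with $t=x$. The limit follows from \eqref{eq:aV}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Let $Y_j=E_{n-\lfloor k/2^j\rfloor,n}-T$. By R\'enyi's representation, $(Y_1,Y_2)$ is independent of $(E_{1,n},\dots,E_{n-k,n})$. The vector $\sqrt k(Y_j-j\log2)_{j=1,2}$ is asymptotically centered normal, with variances $1$ and $3$ and covariance $1$. Since $2\log2<2$,
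\[
\{\hat a/a(T)\}h_{\hat\gamma}(j\log2)=h_\gamma(Y_j)+O_P(\delta),\qquad j=1,2 .
\]
The map $(g,\lambda)\mapsto(e^\lambda h_g(j\log2))_{j=1,2}$ is a diffeomorphism onto $\{0<z_1<z_2\}$, as $z_2/z_1=1+2^g$. The delta method completes the proof.
\end{proof}

Put $\hat\zeta$ for the process \eqref{eq:zeta} with $\zeta^0(y\wedge t)$ in place of the Brownian term and $Z_n$ in place of $(Z_1,Z_2)$. By \eqref{eq:fit}, \eqref{eq:bah} and Lemma \ref{lem:chain} based at $t-1$, the estimator \eqref{eq:splice} satisfies
\begin{equation}\label{eq:BLG}
(B,\Lambda,\Gamma)=\big(\zeta^0(t),\ \gamma\zeta^0(t)+Z_{n,2}/\sqrt k,\ Z_{n,1}/\sqrt k\big)+\rem .
\end{equation}
Since $1+\gamma h_\gamma(y)=e^{\gamma y}$, the leading terms of \eqref{eq:BLG} satisfy
\begin{equation}\label{eq:link}
e^{-\gamma y}\{B+\Lambda h_\gamma(y)+\Gamma\dot h_\gamma(y)\}=\hat\zeta(t+y),\qquad y\ge0,
\end{equation}
and the same identity holds for $\zeta$ and the corresponding Gaussian triple.

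\begin{proof}[Proof of Theorems \ref{th:pi} and \ref{th:theta}]
We may pass to subsequences, so assume $L\to L_0\in[-\infty,\infty]$. In both cases below we find $n^{-1/2}=o(v_n)$ and $n^{-1/2}=o(v_n')$. The conditions on $\eta_n$ therefore also hold when $\alpha=2$.

\medskip\noindent\textbf{Case 1: $L_0>0$.}
By \eqref{eq:link}, $\zeta(x+v)=e^{-\gamma v}\{Q+Sh_\gamma(v)+\Gamma\dot h_\gamma(v)\}$ at the Gaussian triple. For $s>0$, $K_r$ has density $sh_\gamma(v)^{s-1}e^{\gamma v-v}/m_r$ at $x+v$. Integration by parts gives
\begin{equation}\label{eq:parts}
s\int_0^\infty h_\gamma(v)^{s-1}e^{-v}dv=(1-\gamma s)m_r .
\end{equation}
Hence $\xi_r=(1-\gamma s)Q+sS+\mu_r\Gamma=\chi_r$. This is also true for $r=1$.

Apply Lemma \ref{lem:body} to $g(y)=\{u-V(y)\}_+^s/u^s$. It gives $e_r=O_P(n^{-1/2})+o_P(\eta_n)=o_P(1)$, so Proposition \ref{pro:pert} applies. By \eqref{eq:bah}, $\zeta^0(t)$ is asymptotically independent of $Z_n$. Thus the triple \eqref{eq:BLG} and the Gaussian triple, multiplied by $\sqrt k$, have the same nonsingular normal limit. It remains to check that the coefficient vectors of \eqref{eq:cancel} and of $\chi_p$ have norms of exact order $l_1$ and $l_2$. The other terms in \eqref{eq:lin1} and \eqref{eq:lin2} are then negligible.

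If $L_0<\infty$, the map $(B,\Lambda,\Gamma)\mapsto(Q,R,\Gamma)$ converges to an invertible one, which suffices. If $L_0=\infty$, then $\chi_p/\kappa_p$ is dominated by $Q$. The leading part of $Q$ is $L\Gamma/\gamma$, $L^2\Gamma/2$ or $e^{-\gamma L}(B-\Lambda/\gamma+\Gamma/\gamma^2)$ for $\gamma>0$, $\gamma=0$ or $\gamma<0$. This gives the formulas for $v_n'$.

In the same three cases, the leading part of $R$ is $\Gamma/\gamma$, $L(1-\omega L/2)\Gamma$ or $L\Gamma$. For $\gamma=0$, \eqref{eq:d} gives $a(x)L\sim d\le u$, so $\omega L\le1+o(1)$. For $\gamma>0$, the limiting coefficient of $\Gamma$ in \eqref{eq:cancel} is $(p-q)/\gamma+\mu_p-\mu_q=\ell'/\ell$. It equals $\gamma^{-2}$ times the increment of the digamma function from $\gamma^{-1}-p+1$ to $\gamma^{-1}-q+1$, and so it is positive. This proves (i).

\medskip\noindent\textbf{Case 2: $L_0\le0$.}
Now the von Mises condition holds, $u=V(x)$ and $n_xe^{-H}\sim k$. We have $\psi(H)^2e^{-H}\le I\le C\psi(H)$, the second inequality by \eqref{eq:M}. It follows that
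\begin{equation}\label{eq:w}
\psi(H)/n_x=O(w/\sqrt k),\qquad n_x^{-1/2}\le w=O(k^{-1/2}).
\end{equation}
Fix $z\in\mathbb R$, and put $u_z=u+zw\,a(x)$ and $\hat\xi_r=\int\hat\zeta\,dK_r$. For $s>0$, we show in Steps 1--3 that
\begin{equation}\label{eq:G2}
\log\{\hat G_r(u_z)/G_r(u)\}=\hat\xi_r-\kappa_r^*zw+o_P(w).
\end{equation}

\emph{Step 1: the deterministic shift.} Let $N_r=D_r-M_r$. By Fubini's theorem, $M_r$ and $N_r$ are absolutely continuous, with derivatives $-s\E[(X-v)^{s-1};X>v]$ and $s\E[(v-X)^{s-1};X<v]$. For $v=V(y)$ and $y\to\infty$,
\begin{equation}\label{eq:der}
a(y)M_r'(v)/M_r(v)\to-(1-\gamma s),\qquad a(y)N_r'(v)/N_r(v)\to s\gamma_+ .
\end{equation}
The first limit follows from \eqref{eq:parts} and dominated convergence. Indeed $\{V(y+y')-V(y)\}/a(y)$ is at least $c\min(y',1)$ by the von Mises condition, and is bounded above by \eqref{eq:V}.

For the second limit, split $a(y)v^{-s}\E[(v-X)^{s-1};E<y]$ at a large constant $y_0$ and at $y-1$. The part over $E\le y_0$ tends to $\gamma_+(1-e^{-y_0})$. On $y_0<E\le y-1$ we have $a(y)\le C(v-X)\le Cv$, so this part is at most $Ce^{-y_0}$. The last part is $O(e^{-y})$. Letting $y_0\to\infty$ proves \eqref{eq:der}. Since $M_r/N_r\to0$, we get $\log\{G_r(u_z)/G_r(u)\}=-\kappa_r^*zw+o(w)$.

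\emph{Step 2: the fitted tail.} Let $c=\{V(t)-u_z\}/a(t)$ and $c_0=\{V(t)-V_t(x)\}/a(t)$. We have $u_z-V_t(x)=o(a(x))$. Also $a(x)/a(t)=O(1+|c_0|)$, by \eqref{eq:a} if $H\le1$ and by $V(t)\ge V(x+1)$ otherwise. So, along a subsequence, $c$ and $c_0$ have a common limit in $[0,\infty]$. In the same way $a(t)\le C\{a(x)+V(x+H)-u\}$. Hence, by \eqref{eq:w},
\begin{equation}\label{eq:Om}
a(t)(1+|c|)\le Ca(x)\psi(H)^{1/(p-1)},\qquad
\Omega:=e^{-t}a(t)^s(1+|c|)^s=O\big(\sqrt k\,wM_r(u)\big).
\end{equation}
Put $\Psi_\pm(c,\lambda,g)=\int_0^\infty\{c+e^\lambda h_g(y)\}_\pm^se^{-y}dy$. The fitted tail contributes $e^{-t}a(t)^s\Psi_\pm(c+B,\Lambda,\hat\gamma)$ to $\hat M_r(u_z)$ and $\hat N_r(u_z)$ respectively. By \eqref{eq:pow} and \eqref{eq:V}, the true tail contributes $e^{-t}a(t)^s\Psi_\pm(c,0,\gamma)+O(\delta\Omega)$.

The functions $\Psi_\pm$ are continuously differentiable near $(c,0,\gamma)$ for each $c\ge0$. Indeed, the differentiated integrands have at worst a singularity $|y-y_1|^{s-1}$ and are uniformly integrable. As $c\to\infty$, their gradients are $O(c^{(s-1)_+})=o(c^s)$, locally uniformly in $(\lambda,g)$. Whether the limit of $c$ is finite or not, the difference between the fitted and true contributions is therefore
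\begin{equation}\label{eq:tail}
e^{-t}a(t)^s\,\nabla\Psi_\pm(c_0,0,\gamma)\cdot(B,\Lambda,\Gamma)+o_P(\Omega/\sqrt k).
\end{equation}
The first term is $O_P(wM_r(u))$ and the second is $o_P(wM_r(u))$. The same comparison of the true and GP tails shows that the normalizing constant of $K_r$,
\[
\tilde M_r=\int_0^\infty\{V_t(y)-V_t(x)\}_+^se^{-y}dy,
\]
is equivalent to $M_r(u)$. By \eqref{eq:BLG} and \eqref{eq:link}, the expression \eqref{eq:tail} with the plus sign is $\tilde M_r\int_{y>t}\hat\zeta\,dK_r+o_P(wM_r(u))$.

\emph{Step 3: the body.} Apply Lemma \ref{lem:body}(a) to $g(y)=\{V(y)-u_z\}_\pm^s$. The last term there is $o_P(\Omega/\sqrt k)$, because $|g(T)-g(t)|=a(t)^s|(c+B)_\pm^s-c_\pm^s|$.

For the minus sign, the centered mean is $o_P(wu^s)$, by Lemma \ref{lem:body}(b) and $\eta_n=O(w)$. Here we use $v_n,v_n'\asymp w$, a deterministic fact proved in Step 5. Thus $\hat N_r(u_z)/N_r(u_z)=1+o_P(w)$.

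For the plus sign, replacing $u_z$ by $V_t(x)$ changes $g(E\wedge t)$ by at most $o(1)a(x)^s\psi(E-x)\one_{\{E>x-1\}}$. The resulting change in the centered mean has variance $o(n^{-1}e^{-x}a(x)^{2s}I)=o(w^2M_r(u)^2)$. After the replacement, the centered mean equals $\tilde M_r\int_{y\le t}\hat\zeta\,dK_r$ by Fubini's theorem. Since $\hat\xi_r=O_P(w)$ by Step 5, we obtain $\hat M_r(u_z)/M_r(u_z)=1+\hat\xi_r+o_P(w)$. This proves \eqref{eq:G2}.

\emph{Step 4: inversion.} We invert $\hat G_r$, as Daouia, Padoan and Stupfler (2024) did for expectiles. The left side of \eqref{eq:G2} is monotone in $z$, so the expansion is locally uniform in $z$. If $u=\theta_r(1-\varepsilon_n)$, it follows that
\[
\{\hat\theta_r(1-\varepsilon_n)-u\}/a(x)=\hat\xi_r/\kappa_r+o_P(w).
\]
This also holds for $r=1$. When $x\le t$, use \eqref{eq:bah} and the von Mises condition. When $x>t$, so that $L\to0$, use \eqref{eq:V} and \eqref{eq:BLG}. Substituting the case $r=q$ into \eqref{eq:G2} for the order $p$ gives
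\[
\log(\widehat\Pi_{p,q}/\Pi_{p,q})=\hat\xi_p-(\kappa_p/\kappa_q)\hat\xi_q+o_P(w).
\]

\emph{Step 5: variance and normality.} By definition,
\[
\hat\xi_r=\frac1{n_x}\sum_{i\le n}\{\phi_r(E_i-x)-e^{-x}\}+\frac{\tau_r^\top Z_n}{\sqrt k},\qquad
\phi_r(v)=\int e^{(y\wedge t)-x}\one_{\{x+v>y\wedge t\}}K_r(dy),
\]
for a deterministic vector $\tau_r$. The function $\phi_r$ is nondecreasing and vanishes for $v\le-1$. Uniformly on $(0,H]$ it is equivalent to $m_r^{-1}[\{V(x+v)-u\}/a(x)]^s$. For $v>t-x$ and $s>0$ it equals $e^{-x}a(t)^s\Psi_+(c_0,0,\gamma)/\tilde M_r$. So \eqref{eq:Om} and the bounds on $\nabla\Psi_+$ give
\[
\phi_r\le C\psi^{s/(p-1)},\qquad |\tau_r|+K_r((t,\infty))=O(e^{-H}\psi(H))=O(\sqrt k\,w).
\]
These bounds are immediate for $r=1$.

Let $b$ be $0$ or $\kappa_p/\kappa_q$, and let $\|\cdot\|$ be the norm of $L^2(e^{-v}dv)$. Then
\begin{equation}\label{eq:var}
\operatorname{Var}(\xi_p-b\xi_q)=\frac{\|\phi_p-b\phi_q\|^2}{n_x}-\frac{(1-b)^2}n+\frac{(\tau_p-b\tau_q)^\top\Sigma(\tau_p-b\tau_q)}k .
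\end{equation}
This is $O(w^2)$, and the middle term is $o(w^2)$. There are three possibilities along subsequences.
\begin{itemize}
\item If $I\to\infty$, then $\|\phi_p\|^2\asymp I$, while $\|\phi_q\|^2=O(I^{(q-1)/(p-1)})=o(I)$ by Jensen's inequality.
\item If $I$ is bounded and $L_0<0$, then on $(0,-L_0)$ the function $\phi_p-b\phi_q$ converges to a nonzero combination of $h_\gamma^{p-1}$ and $h_\gamma^{q-1}$. Fatou's lemma bounds its norm from below.
\item If $L_0=0$, then $w\asymp k^{-1/2}$ and the second coordinate of $\tau_r$ tends to $r-1$. That of $\tau_p-b\tau_q$ tends to $p-1$ or $(p-q)/\kappa_q^*$, and $\Sigma$ is nonsingular.
\end{itemize}
Hence $v_n,v_n'\asymp w$. If $L_0=-\infty$ and $\gamma(p-1)<1/2$, then \eqref{eq:V} gives $\psi(v)\le Ce^{\nu v}$ on $[0,\infty)$ for some $\nu<1/2$. The last term of \eqref{eq:var} is then $o(1/n_x)$, and dominated convergence gives the stated constants.

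By \eqref{eq:w}, each summand of $\hat\xi_r$, including the factor $1/n_x$, is bounded by $Cw/\sqrt k=o(w)$. Lindeberg's theorem therefore applies to the sums. Finally, these sums are within $o_P(w)$ of functions of $(E_{1,n},\dots,E_{n-k,n})$. For $r>1$ this follows from Step 3 on $y\le t$, and from $\zeta^0(t)=T-t+o_P(k^{-1/2})$ on $y>t$. For $r=1$ it is \eqref{eq:bah}. So the sums are asymptotically independent of $Z_n$, and $(\hat\xi_p-b\hat\xi_q)/\sd(\xi_p-b\xi_q)\xrightarrow{d}\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
By Proposition \ref{pro:pert}, $\hat L-L=o_P(1)$, and also $\Gamma L=o_P(1)$. So $a(x)$ and the nonzero coefficients of $Q$ and $S$ are estimated with relative error $o_P(1)$. By Case 1, it suffices to show that $\hat\omega-\omega=o_P(1)$ and that the coefficients of $R$ are estimated within $o_P(l_1)$.

If $u^*<\infty$, then $\hat\omega=O_P(d)$ and $\hat\omega l_2=O_P(Ld)=o_P(L)$ by \eqref{eq:d}. If $\gamma=0$ and $u^*=\infty$, then $\hat\omega/\omega\to1$ and $\omega l_2=O(L)$. If $\gamma>0$, then
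\[
1/\hat\omega-1/\hat\gamma=e^{-\hat\gamma\hat L}\{(\hat b-X_{\lceil n/2\rceil,n})/\hat a-1/\hat\gamma\}=o_P(1/l_2).
\]
We may then replace $\hat\omega$ by $\hat\gamma$ and use \eqref{eq:R}. Its coefficients are uniformly continuous in $(\gamma,L)$ for $\gamma$ in compact subsets of $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hill}]
Take $a=\gamma V$ near infinity. The second-order convergence is locally uniform, and $|A_0|$ is regularly varying with index $\rho<0$. Hence $A(y)=O(|A_0(e^y)|)$, and Potter's bounds give $\sum_{j\ge-1}A(t+j)=O(k^{-1/2})$. Summing the increments of $\log V$ over unit intervals,
\[
\log u=\log V(t)+\gamma L+O(k^{-1/2}).
\]
By Theorem 3.2.5 of de Haan and Ferreira (2006), $\sqrt k\,\Gamma\xrightarrow{d}\mathcal N(\lambda/(1-\rho),\gamma^2)$. Also $B=O_P(k^{-1/2})$ and $e^\Lambda=(\hat\gamma/\gamma)(1+\gamma B)$. Proposition \ref{pro:pop} gives $L=\log d_n+O(1)$. As in Case 1, $e_p=o_P(L/\sqrt k)$, so $\Delta=o_P(L/\sqrt k)$ by Proposition \ref{pro:pert}. Since $\log\hat\theta_p^H=\log\hat b+\hat\gamma(L+\Delta)$, we conclude that $\log(\hat\theta_p^H/u)=\Gamma L+o_P(L/\sqrt k)$.
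\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) Here $\sqrt k\delta=O(1)$. As in Case 1, $v_n\asymp l_1/\sqrt k$, $v_n'\asymp l_2/\sqrt k$ and $e_r=O_P(n^{-1/2})+o_P(\eta_n)$. Apply \eqref{eq:BLG} and Proposition \ref{pro:pert}.

(b) Note that $F_0\in\mathcal F$. It suffices to find $F_1=F_{1,n}\in\mathcal F$ such that $F_0^{\otimes n}$ and $F_1^{\otimes n}$ are at total variation distance at most $1/2$, and the two targets differ by a constant multiple of the claimed rate. The two error probabilities of any estimator then sum to at least $1/2$. Write $v$ for $v_n$ or $v_n'$, according to the target.

For those $n$ with $\eta_n\le v$, let $F_1$ have $V_1=h_\gamma$ on $[0,t]$ and
\[
V_1(t+y)=h_\gamma(t)+e^{\gamma t}h_{\gamma+\Gamma}(y),\qquad \Gamma=c_1/\sqrt k .
\]
With index $\gamma+\Gamma$ and scale $V_1'$, its function $A$ vanishes beyond $t$ and is at most $C\Gamma$ before $t$. Since $e^{-\beta t}\sim k^{-1/2}$, we have $F_1\in\mathcal F$ for small $c_1$ and large $n$.

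The square root of the GP density, $(1+gz)_+^{-(1+1/g)/2}$, is absolutely continuous in $g>-1/2$, and the Fisher information for $g$ is $2/\{(1+g)(1+2g)\}$ (Smith, 1987). By the Cauchy--Schwarz inequality, the squared Hellinger distance between $F_0$ and $F_1$ is at most $C(k/n)\Gamma^2=Cc_1^2/n$. This gives the total variation bound for small $c_1$. Apply Proposition \ref{pro:pert} with $\hat F=F_1$, so that $B=\Lambda=e_r=0$. By Case 1, the coefficient of $\Gamma$ has exact order $l_2$ in \eqref{eq:lin1} and $l_1$ in \eqref{eq:lin2}. The separation therefore has order $v$.

For those $n$ with $\eta_n>v$, obtain $F_1$ by moving the lowest $1/(2n)$ of the mass of $F_0$ to $-z_n$, where $z_n=n^{1/\{\alpha(p-1)\}}$. Then $\E[X_-^{\alpha(p-1)}]=1/2$, so $F_1\in\mathcal F$, and the total variation bound holds. We have $(z_n/u)^{p-1}\asymp n\eta_n\to\infty$. Hence $e_r\asymp n^{-1}(z_n/u)^{r-1}$ for $r>1$, that is, $e_p\asymp\eta_n\to0$ and $e_q=o(\eta_n)$. Proposition \ref{pro:pert} with $B=\Lambda=\Gamma=0$ gives a separation of order $\eta_n$.
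\end{proof}

\end{document}
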